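# A Memory of Self-Solved Problems Never Falls Below Zero-Shot in Expected Accuracy for Bayesian Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Correct demonstrations can make a large language model (LLM) less accurate than it is with none. Liu et al. (2024) proposed to prevent this by combining similarity, stability and rejection, and by scoring each demonstration separately. We study which parts of this recipe can be guaranteed for Bayesian LLMs with an arbitrary prior, i.i.d. problems and sampled answers.

For one shot, an accept-or-reject rule based on text and model confidence never lowers expected accuracy if and only if it multiplies a positive semidefinite similarity by the model's own probability of the demonstration. For $k$ shots, selection based on predictions for short prompts can lower accuracy from nearly one to nearly zero.

Our main theorem shows that a simple procedure avoids this failure: keep the last $k$ problems that the model solved while using its current memory. Its expected accuracy is at least the zero-shot accuracy for every benchmark, every $k$ and every pool size. It needs one LLM call per problem and no validation. We also determine its limiting accuracy, which tends to that of the model's best latent skill at the optimal worst-case rate in $k$. With random eviction, convergence takes polynomially many calls under Poincaré, Fisher-information and minimum-accuracy conditions.

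## 1 Introduction

Worked examples are a standard way to improve the mathematical reasoning of LLMs, but they are unreliable. Liu et al. (2024) found that one correct demonstration sometimes lowers benchmark accuracy. Their method, LMS3, multiplies a similarity score by a score for how stably the LLM handles the demonstration itself. It falls back to zero-shot when no candidate is good enough. For a pool of $M$ problems and $N$ test problems, it makes $O(M+N)$ LLM calls.

Their analysis leaves two gaps. 1) It gives a sufficient condition within a first-order approximation of one linear attention layer, and that condition involves the unknown test gradient. 2) Its treatment of $k$ shots relies on the effects of demonstrations being additive. The underlying question therefore remains: *can a cheap selection rule guarantee that few-shot prompting is no worse than zero-shot, while still drawing out the best reasoning the model has?*

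We answer this question for Bayesian LLMs, which treat a prompt as evidence about a latent skill (Xie et al. 2022). The prior is arbitrary, and no skill needs to fit the benchmark. Problems are i.i.d., answers are sampled, and accuracy is averaged over the pool and the test problem.

The rule that works is to let the LLM attempt each pool problem with its current prompt, and to store the attempt only if it is correct. The difficulty is eviction. Once the prompt is full, each new demonstration displaces an old one, and a step can lower expected accuracy. Convergence to equilibrium can also take exponentially long. We handle both difficulties by comparing the process with a time-dependent family of measures that Bayesian inference leaves unchanged.

The contributions are:

- **A $k$-shot guarantee at every pool size.** The memory never falls below zero-shot in expected accuracy, and its gain has an explicit lower bound (Theorem 3, the main result).
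- **Its exact limit.** If $m$ is the accuracy of a skill drawn from the prior, expected accuracy tends to $\mathbb E[m^{k+1}]/\mathbb E[m^k]$. When a perfect skill has prior mass at most $1/2$, the resulting error bound is within a factor of three of the best possible for $k$-shot prompts (Theorem 4). Theorem 5 gives a convergence rate under regularity conditions.
- **Reasons for this design.** Safe one-shot score rules must have the form similarity times likelihood (Theorem 1). Predictions on short prompts do not suffice to choose much longer prompts safely (Theorem 2).

## 2 Related Work

**Mathematical Reasoning.** Model-generated solutions can be better demonstrations than dataset solutions (Agarwal et al. 2024; Pushkin et al. 2026), and correct demonstrations can hurt (C. Qiu et al. 2026). Existing safeguards use risk control with a positive tolerance (Wynn et al. 2025) or a judge that predicts success (Wang et al. 2026).

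The procedure analyzed here is not new. With oldest-first eviction it is the Naive+ algorithm of Monea et al. (2024), who studied it experimentally. Our contribution is its analysis.

**In-context Learning.** Kaneko and Baldwin (2026) relate attention over rewarded examples to a policy-gradient step. In the Bayesian setting, Griffiths and Kalish (2007) showed that repeatedly learning from generated data is a Gibbs sampler converging to the prior. Ren et al. (2024) applied this view to LLMs with filtering. T. Qiu et al. (2026) analyze a Gibbs sampler for unsupervised self-improvement under order invariance.

Several of our ingredients are classical:

- The one-step variance gain is Fisher's (1930) theorem of natural selection. See Dayan and Hinton (1997) for reward-weighted updates.
- Schlag (1998) and Börgers, Morales and Sarin (2004) characterize always-improving rules by proportionality in other learning models. Theorem 1 is in their spirit.
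- Raising an objective to the power $k$ by replicating auxiliary variables appears in Doucet, Godsill and Robert (2002).
- Grünwald and Langford (2007) showed that misspecified Bayesian inference can classify poorly.

To our knowledge, earlier work gives no guarantee against the zero-shot baseline that holds at every time for a bounded memory of successes.

## 3 Theoretical Analysis

**Notations.** Let $\mathcal X$ and $\mathcal Y$ be finite sets of problems and solutions. A solution may include its reasoning. A demonstration is a pair $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$, and a prompt $S$ is a finite list of demonstrations.

A *Bayesian LLM* has a prior $\pi$ over skills $\theta$, each with an answer distribution $p_\theta(z)=p_\theta(y\mid x)$. With $p_\theta(S)=\prod_{z\in S}p_\theta(z)$, define

$$
p(S)=\int p_\theta(S)\,d\pi,\qquad
\pi_S(d\theta)=\frac{p_\theta(S)\,\pi(d\theta)}{p(S)},\qquad
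p(z\mid S)=\frac{p(S,z)}{p(S)}.
\tag{1}
$$

Given $S$ and $x$, the LLM outputs $y$ with probability $p((x,y)\mid S)$. We assume $p(S)>0$ for every $S$, as holds for a softmax model. By de Finetti's theorem for partial exchangeability, the Bayesian assumption amounts to saying that the likelihood of a list of demonstrations does not depend on their order.

A *benchmark* is a distribution over pairs $(x,A)$, where $A\subseteq\mathcal Y$ is the set of accepted solutions. Pool and test instances are i.i.d. from it. Let $Q(x,y)$ be the probability that the problem is $x$ and $y\in A$. Assume $Q\not\equiv0$, and put $Q(S)=\prod_{z\in S}Q(z)$. The accuracies of a skill and of a prompt are

$$
m(\theta)=\sum_z Q(z)p_\theta(z),\qquad
a(S)=\sum_zQ(z)p(z\mid S)=\int m\,d\pi_S .
\tag{2}
$$

Finally, define

$$
\pi^{(j)}(d\theta)=\frac{m(\theta)^j\,\pi(d\theta)}{\int m^j\,d\pi},
\qquad
r_j=\int m\,d\pi^{(j)}=\frac{\int m^{j+1}d\pi}{\int m^j\,d\pi}.
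\tag{3}
$$

The zero-shot accuracy is $r_0>0$. A method is *safe* if its expected test accuracy is at least $r_0$ for every Bayesian LLM and every benchmark under consideration.

**Analogy to Natural Selection.** Equation (1) gives

$$
p(z')\,\big[p(z\mid z')-p(z)\big]=\operatorname{Cov}_\pi\big(p_\theta(z),p_\theta(z')\big).
\tag{4}
$$

Summing against $Q(z)Q(z')$ yields $\operatorname{Var}_\pi(m)\ge0$. Weighting correct demonstrations by their likelihood thus favors skills in proportion to their accuracy. We first show that safety forces this weight.

Consider benchmarks in which each instance has one reference solution, $A=\{y\}$. Then $Q$ is an arbitrary probability distribution on $\mathcal Z$; in particular, a problem may occur with different references. A *score rule* is a function $w:\mathcal X\times\mathcal Z\times(0,1)\to[0,1]$. Given a test problem $x$, it draws a candidate $z'=(x',y')$ from the pool and uses it with probability $w(x,z',p(z'))$. Otherwise it answers zero-shot.

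**Theorem 1.** *Let $|\mathcal Y|\ge3$. A score rule is safe on these benchmarks if and only if*

$$
w(x,z',s)=\kappa(x,x')\,s
$$

*for some $\kappa:\mathcal X^2\to[0,1]$ satisfying $\sum_{x,x'}U(x)\kappa(x,x')U(x')\ge0$ for all $U\in\mathbb R^{\mathcal X}$.*

*Proof.* The gain over zero-shot is

$$
G=\sum_{z,z'}Q(z)Q(z')\,w(x,z',p(z'))\,\big[p(z\mid z')-p(z)\big].
$$

Suppose $w$ has the stated form, and let $U_\theta(x)=\sum_yQ(x,y)[p_\theta(x,y)-p(x,y)]$. By (4),

$$
G=\int\sum_{x,x'}U_\theta(x)\kappa(x,x')U_\theta(x')\,d\pi\ge0.
$$

Conversely, suppose $w$ is safe, and put $H(x,z',s)=w(x,z',s)/s$. Fix a positive answer distribution $b(z)=b(y\mid x)$. Fix also a nonzero $u\in\mathbb R^{\mathcal Z}$ with at most two nonzero entries for each $x$.

Let $Q$ be uniform on the support of $u$, and set $v=u/Q$ there. Since $|\mathcal Y|\ge3$, we can extend $v$ to $\mathcal Z$ so that $\sum_yv(x,y)=0$ for every $x$. For small $\epsilon>0$, take two equally likely skills $b\pm\epsilon v$. Then $p(z)=b(z)$, and the covariance in (4) is $\epsilon^2v(z)v(z')$. With $U(x)=\sum_yu(x,y)$, safety gives

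$$
\sum_{x,z'}U(x)\,H(x,z',b(z'))\,u(z')\ge0.
\tag{5}
$$

Choose any $x,x'$ and $y_1\ne y_2$, and take

$$
u=\delta_{(x,y_1)}+t\big(\delta_{(x',y_1)}-\delta_{(x',y_2)}\big).
$$

Then $U=\delta_x$, so the left side of (5) is affine in $t$. It is nonnegative for every real $t$, so its slope vanishes. Varying $b$ gives

$$
H(x,(x',y_1),s_1)=H(x,(x',y_2),s_2)\quad\text{whenever }y_1\ne y_2,\ s_1+s_2<1.
$$

Any two pairs $(y_1,s_1)$ and $(y_2,s_2)$ can both be compared in this way with a third pair having a different solution and a small probability. Hence $H(x,z',s)=\kappa(x,x')$. Every $U$ arises from an admissible $u$, so (5) gives the required inequality. Finally, $w\in[0,1]$ gives $\kappa\in[0,1]$. $\Box$

Likelihood is a natural measure of stability: the gradient of $-\log p(z')$ with respect to the logits over $\mathcal Y$ has $\ell_1$ norm $2(1-p(z'))$. Theorem 1 therefore supports the product form that Liu et al. chose for practical reasons. Among score rules, it excludes confidence thresholds and every nonzero rule that uses similarity alone.

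**Extension to the $k$-shot setting.** An *$\ell$-probe selector* may use the benchmark, the pool, the test problem and private randomness. Its only information about the LLM is the collection of all values $p(z\mid S)$ with $|S|\le\ell$. It either rejects, or returns $k$ correct demonstrations on distinct problems other than the test problem.

Ranking by individual perplexity has $\ell=0$. Validating every single demonstration on every problem has $\ell=1$.

**Theorem 2.** *In each case below there are a benchmark and a finite family of Bayesian LLMs with the following property. Every $\ell$-probe selector either almost surely rejects on the whole family, or has the stated few-shot accuracy on some member, conditional on not rejecting.*

1. *For $\ell=0$, $k=2$ and any $\eta\in(0,1)$: zero-shot accuracy is at least $1/2-\eta$ on every problem, and few-shot accuracy is at most $1/4+\eta$.*
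2. *For $k\ge2$ and $\Delta:=4(\ell+2)\ln k/k<1$: zero-shot accuracy is at least $1-\Delta$ on every problem, and few-shot accuracy is at most $2/k^2$.*

*Proof.* Let $q$ be prime and $\mathcal X=\mathbb F_q$. When $\ell=0$, any finite $\mathcal X$ may be used instead. Problems are uniform, and each has one correct and one incorrect solution. Fix $B\subset\mathbb F_q$ and put $\epsilon=|B|/q$.

The family has one model for each function $g:\mathcal X\to\mathbb F_q$, with the following prior.

- With probability $\eta$, the skill answers each problem correctly with probability $\eta$. This ensures $p(S)>0$.
- Otherwise the skill is a uniformly random polynomial $f$ of degree at most $\ell$. It answers $x$ correctly exactly when $f(x)+g(x)\notin B$.

The values of $f+g$ at any $\ell+1$ distinct problems are independent and uniform. So $p(S)$ does not depend on $g$ when $|S|\le\ell+1$. The joint law of the test problem and the selector's output is therefore the same for all $g$. Zero-shot accuracy is at least $1-\epsilon-\eta$ on every problem.

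Now draw $g$ uniformly, and fix a test problem and $k$ other distinct problems. By a union bound, the probability that some polynomial skill solves all of them is at most $q^{\ell+1}(1-\epsilon)^{k+1}$. If none does, (1) shows that the test answer is correct with probability at most $\eta^{k+2}/\eta^{k+1}=\eta$. Averaging over the selector's nonempty outputs, some $g$ has conditional accuracy at most

$$
\eta+q^{\ell+1}(1-\epsilon)^{k+1}.
\tag{6}
$$

For case 1, take $q=2$, $|B|=1$ and $|\mathcal X|\ge3$.

For case 2, choose a prime $q\in[k^2,2k^2]$, and set $\eta=1/q$ and $|B|=\lceil q(\ell+2)\ln q/k\rceil$. Since $\ln q\le3\ln k$,

$$
\epsilon+\eta\le\frac{3(\ell+2)\ln k}{k}+\frac2{k^2}\le\Delta.
$$

Also $(1-\epsilon)^{k+1}\le q^{-\ell-2}$, so (6) is at most $2/q\le2/k^2$. $\Box$

Theorem 2 does not cover selectors that read hidden states, as LMS3 does. It shows that additivity cannot be assumed for Bayesian LLMs, even as a rough guide. The next section therefore tests each candidate in the presence of the demonstrations already chosen.

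## 4 Self-Solved Memory: Method Design

Start with $S_0=\emptyset$. For each pool instance $(x_t,A_t)$, $t=1,\dots,M$:

1. Sample a solution $y_t$ from the LLM with prompt $S_{t-1}$.
2. If $y_t\notin A_t$, reject it and set $S_t=S_{t-1}$.
3. If $y_t\in A_t$ and $|S_{t-1}|<k$, append $(x_t,y_t)$.
4. If $y_t\in A_t$ and the memory is full, apply an eviction rule fixed in advance. *Oldest-first eviction* drops the first entry and appends $(x_t,y_t)$. *Random eviction* writes $(x_t,y_t)$ over a uniformly random entry.

All test problems are answered with $S_M$. The method makes exactly $M+N$ calls and needs only a correctness check. Write $\mathrm{Acc}_M=\mathbb E\,a(S_M)$.

### 4.1 Safety at Every Pool Size

In each round, $z$ is admitted with probability $Q(z)p(z\mid S)$. The full memories form a finite irreducible Markov chain. Unless $a$ is constant on them, some full memory must lose accuracy in expectation at the next step. A step-by-step improvement argument therefore cannot prove safety.

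**Theorem 3.** *Take any Bayesian LLM, any benchmark, any $k,M\ge1$ and either eviction rule. Given $S_M$, draw $\theta_M\sim\pi_{S_M}$. Then for every $u\in[0,1]$,*

$$
\Pr\big(m(\theta_M)\le u\ \big|\ S_M\ne\emptyset\big)\le\pi^{(1)}(m\le u).
\tag{7}
$$

*Consequently,*

$$
\mathrm{Acc}_M\ \ge\ r_0+\big(1-(1-r_0)^M\big)\frac{\operatorname{Var}_\pi(m)}{r_0}.
\tag{8}
$$

*Equality holds in (8) when $k=1$ or $M=1$.*

The gain is thus strictly positive whenever $m$ is not constant under the prior. If $m$ is constant, (2) shows that every fixed prompt has the same accuracy.

*Proof.* Write $\omega_\theta(S)=Q(S)p_\theta(S)$, so that $\sum_z\omega_\theta(z)=m(\theta)$.

*Step 1: split a round into two kernels.* Define two Markov kernels on pairs $(\theta,S)$ with $1\le|S|\le k$.

- $K$ keeps $\theta$ fixed. It admits $z$ with probability $\omega_\theta(z)$, appending or evicting as in the algorithm. With probability $1-m(\theta)$ it leaves $S$ unchanged.
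- $R$ keeps $S$ fixed and redraws $\theta$ from $\pi_S$.

If $\theta\sim\pi_S$, then $K$ updates $S$ exactly as the algorithm does. Let $\rho_t$ be the joint law of the memory and a posterior draw, $t$ rounds after the first admission. The first admitted demonstration has law $Q(z)p(z)/r_0$, independently of its admission time. Hence

$$
\rho_0(d\theta,S)=\mathbf 1_{\{|S|=1\}}\frac{\omega_\theta(S)\,\pi(d\theta)}{r_0},
\qquad
\rho_{t+1}=\rho_tKR.
$$

The $\theta$-marginal of $\rho_0$ is $\pi^{(1)}$.

*Step 2: find measures fixed by $R$.* For nonnegative $c(1),\dots,c(k)$, with $c(0)=0$, consider the finite measure

$$
\nu(d\theta,S)=c(|S|)\,\omega_\theta(S)\,\pi(d\theta).
\tag{9}
$$

It equals $c(|S|)Q(S)p(S)\,\pi_S(d\theta)$, so $\nu R=\nu$. For $|S|=j$, we claim

$$
\nu K(d\theta,S)=\omega_\theta(S)\,\pi(d\theta)\times
\begin{cases}
c(j-1)+(1-m(\theta))\,c(j), & j<k,\\
c(k-1)+c(k), & j=k.
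\end{cases}
\tag{10}
$$

Appending the last entry of $S$ to its prefix contributes $c(j-1)$. A failed attempt contributes $(1-m(\theta))c(j)$. When $j=k$, the list $S$ can also arise by eviction. Summing over the evicted entry $z'$ contributes

$$
c(k)\sum_{z'}\omega_\theta(z')=m(\theta)\,c(k).
$$

Under random eviction, each position supplies a $1/k$ share of this amount. This proves (10).

*Step 3: choose a moving comparison measure.* Fix $u\in[0,1]$ and let $F=\{(\theta,S):m(\theta)\le u\}$. Set $c_0(1)=1/r_0$ and $c_0(j)=0$ for $j\ne1$. Keep $c_t(0)=0$, and define

$$
c_{t+1}(j)=
\begin{cases}
c_t(j-1)+(1-u)\,c_t(j), & 1\le j<k,\\
c_t(k-1)+c_t(k), & j=k.
\end{cases}
$$

Let $\nu_t$ be the measure (9) with coefficients $c_t$. Then $\nu_0=\rho_0$, although later $\nu_t$ need not be probability measures. By (10),

$$
(\nu_tK-\nu_{t+1})(d\theta,S)=\big(u-m(\theta)\big)\,\mathbf 1_{\{|S|<k\}}\,\nu_t(d\theta,S).
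\tag{11}
$$

This signed measure is nonnegative on $F$ and nonpositive off $F$.

For a finite signed measure $\sigma$, let $\|\sigma\|_+=\sup_{0\le f\le1}\int f\,d\sigma$, the mass of its positive part. Since $K$ keeps $\theta$ fixed, $\nu_tK(F)=\nu_t(F)$. So (11) gives

$$
\|\nu_tK-\nu_{t+1}\|_+=\nu_t(F)-\nu_{t+1}(F).
\tag{12}
$$

*Step 4: telescope.* The functional $\|\cdot\|_+$ is subadditive. It cannot increase under a Markov kernel, because such a kernel maps $[0,1]$-valued functions to $[0,1]$-valued functions. Using $\nu_{t+1}R=\nu_{t+1}$ and (12),

$$
\begin{aligned}
\|\rho_{t+1}-\nu_{t+1}\|_+
&=\|(\rho_tK-\nu_{t+1})R\|_+\\
&\le\|(\rho_t-\nu_t)K\|_++\|\nu_tK-\nu_{t+1}\|_+\\
&\le\|\rho_t-\nu_t\|_++\nu_t(F)-\nu_{t+1}(F).
\end{aligned}
$$

Thus $\nu_t(F)+\|\rho_t-\nu_t\|_+$ is nonincreasing in $t$. It follows that

$$
\rho_t(F)\le\nu_t(F)+\|\rho_t-\nu_t\|_+\le\nu_0(F)=\pi^{(1)}(m\le u).
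$$

Averaging over the first admission time proves (7).

Integrating (7) over $u$ gives

$$
\mathbb E[a(S_M)\mid S_M\ne\emptyset]\ge r_1=r_0+\frac{\operatorname{Var}_\pi(m)}{r_0}.
$$

The memory is empty with probability $(1-r_0)^M$, and its accuracy is then $r_0$. This proves (8). If $M=1$, only $\rho_0$ occurs. If $k=1$, Step 2 gives $\rho_t=\rho_0$ for all $t$. Both cases give equality. $\Box$

### 4.2 Limiting Accuracy

**Theorem 4.** *For every Bayesian LLM, every benchmark, every $k\ge1$ and either eviction rule,*

$$
\lim_{M\to\infty}\mathrm{Acc}_M=r_k\ \ge\ \sup_{0<u\le1}u\,\pi(m\ge u)^{1/k}.
\tag{13}
$$

*The sequence $r_k$ is nondecreasing and tends to $\operatorname{ess\,sup}m$, which no fixed prompt of any length can exceed.*

*In particular, if a perfect skill has prior mass $\beta$, the limiting error is at most $1-\beta^{1/k}$. For every $k$ and $\beta\in(0,1/2]$, there is such an instance on which every prompt with at most $k$ demonstrations has error at least $(1-\beta^{1/k})/3$.*

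*Proof.* Let $\mathcal Z_+=\{z:Q(z)>0\}$. In every state, each $z\in\mathcal Z_+$ has positive admission probability, so the memory eventually fills. Any state of $\mathcal Z_+^k$ can be reached from any other in exactly $k$ rounds. The chain on full memories is therefore irreducible and aperiodic.

By Step 2 above, the probability measure

$$
\frac{\omega_\theta(S)\,\pi(d\theta)}{\int m^k\,d\pi},\qquad S\in\mathcal Z_+^k,
\tag{14}
$$

is fixed by both $K$ and $R$. Its $S$-marginal, $\mu(S)=Q(S)p(S)/\int m^kd\pi$, is thus the stationary law. Its $\theta$-marginal is $\pi^{(k)}$, so $\sum_S\mu(S)a(S)=r_k$.

Cauchy–Schwarz gives $r_j\le r_{j+1}$. Therefore

$$
r_k^k\ge r_0r_1\cdots r_{k-1}=\int m^k\,d\pi\ge u^k\,\pi(m\ge u),
$$

which proves (13). Equations (2) and (3) bound $a(S)$ and $r_k$ by $\operatorname{ess\,sup}m$. The limit in $k$ now follows from (13).

For the lower bound, give each problem one correct and one incorrect solution. Take a perfect skill of mass $\beta$, and a second skill that succeeds on each problem with probability $\beta^{1/k}$. After at most $k$ correct demonstrations, the second skill has posterior mass at least

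$$
\frac{(1-\beta)\beta}{\beta+(1-\beta)\beta}=\frac{1-\beta}{2-\beta}\ge\frac13.
$$

An incorrect demonstration raises this mass to one. $\Box$

By the Gibbs variational principle, $\pi^{(k)}$ maximizes

$$
\int\log m\,d\rho-\frac1k\,\mathrm{KL}(\rho\,\|\,\pi)
$$

over distributions $\rho$ on skills. At equilibrium, the memory solves a KL-regularized reward maximization problem, with regularization strength $1/k$.

### 4.3 Convergence Rate

**Theorem 5.** *Use random eviction. Suppose the skills form an open subset of $\mathbb R^d$, and each $p_\theta(z)$ is positive and continuously differentiable in $\theta$. Assume:*

1. *$m(\theta)\ge\alpha>0$ for all $\theta$.*
2. *$\sum_y(v\cdot\nabla p_\theta(x,y))^2/p_\theta(x,y)\le L|v|^2$ for all $x,\theta,v$.*
3. *$\operatorname{Var}_{\pi^{(k)}}(h)\le C\int|\nabla h|^2d\pi^{(k)}$ for all bounded, continuously differentiable $h$.*

*Then for $\epsilon\in(0,1)$, we have $|\mathrm{Acc}_M-r_k|\le\epsilon$ whenever*

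$$
M\ge\frac{4k(1+kLC)}{\alpha^2}\Big(k\ln\frac2\alpha+\ln\frac2\epsilon\Big).
$$

The proof is in the Appendix. The bound has no explicit dependence on $d$, $|\mathcal X|$ or $|\mathcal Y|$.

### 4.4 Adding Similarity

Fix in advance a possibly random assignment $\varphi(c\mid x)$ of problems to finitely many cells, such as topics or embedding clusters. Keep one memory per cell, and route each pool and test problem independently to a cell. The cost is still $M+N$ calls.

Conditional on all cell assignments, the instances in cell $c$ are i.i.d. from the benchmark conditioned on $c$. Theorem 3 therefore gives safety *within every cell*. Theorem 4 applies in each cell of positive probability and positive zero-shot accuracy, so different cells can approach different best skills. For $M=1$ and single reference solutions, this is the rule of Theorem 1 with

$$
\kappa(x,x')=\sum_c\varphi(c\mid x)\,\varphi(c\mid x').
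$$

## 5 Case Study

Both cases are analytical. No experiments were run.

**Case 1: Reaching the best strategy in polynomial time.** Take $d\ge2$ positive answer distributions $p_1,\dots,p_d$, with accuracies $m_1,\dots,m_d$ on an arbitrary benchmark. Let $m_*=\max_i m_i$ and $\eta\in(0,1/4)$. Set $p_\theta=\sum_i\theta_ip_i$, where $\theta_i=\eta/d+(1-\eta)\xi_i$ and $\xi$ is uniform on the open simplex. We view the skills as an open subset of their affine hull. Zero-shot accuracy is the average $r_0=\frac1d\sum_i m_i$.

All three assumptions of Theorem 5 hold.

- Since $\theta_i\ge\eta/d$, we may take $\alpha=\eta r_0$.
- Cauchy–Schwarz gives $(\sum_iv_ip_i(z))^2/p_\theta(z)\le\sum_iv_i^2p_i(z)/\theta_i$. Summing over $y$, we may take $L=d/\eta$.
- A positive log-concave density on a convex domain of diameter $D$ has Poincaré constant at most $D^2/9$ (Ferone, Nitsch and Trombetti 2012). Here $m$ is linear, so $\pi^{(k)}$ is log-concave. Since $D\le\sqrt2$, we may take $C=1$.

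The best strategy has $\xi_i\ge1-\eta$ with prior probability $\eta^{d-1}$, and then $m\ge(1-\eta)^2m_*$. For $k=\lceil(d/\eta)\ln(1/\eta)\rceil$, equation (13) gives $r_k\ge(1-\eta)^3m_*$. Theorem 5 with $\epsilon=\eta r_0$ now yields

$$
\mathrm{Acc}_M\ge(1-4\eta)\,m_*\qquad\text{for all }M\ge\operatorname{poly}(d,1/\eta,1/r_0).
$$

**Case 2: Eviction can be essential.** Take one problem with solutions $y_1,y_2,y_3$, of which the first two are accepted. Let $0<\eta\le1/4$. A strong skill has prior mass $\eta$ and answer probabilities $(1-2\eta,\eta,\eta)$. A weak skill has the remaining mass and probabilities $(0,1/2,1/2)$.

After $n$ copies of $y_2$, the posterior odds of the strong skill are at most $(2\eta)^{n+1}$. The next admitted solution is then $y_1$ with probability at most $2(2\eta)^{n+1}$. Summing over $n$, an unbounded memory ever admits $y_1$ with probability at most $8\eta$. Until that happens, its accuracy is at most $1/2+\eta$. Its expected accuracy therefore never exceeds $1/2+9\eta$.

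In contrast, a memory of size $k$ has limiting accuracy at least $(1-\eta)\eta^{1/k}$, which is near one for small $\eta$ and large $k$. For this bounded memory, the same calculation gives

$$
\mathrm{Acc}_M\le\tfrac12+9\eta+M(2\eta)^{k+1}.
$$

Convergence can thus take exponentially long in $k$, so a rate such as Theorem 5 needs assumptions. Theorem 3 holds throughout this period.

## 6 Conclusion and Future Work

For Bayesian LLMs, a bounded memory of self-solved problems never falls below zero-shot in expected accuracy. As the pool and then the memory grow, it approaches the accuracy of the best latent skill. These results support the role that Liu et al. assigned to stability and rejection, provided stability is tested with the current prompt in place.

The guarantees do not cover each individual problem or greedy decoding, and they do not say that accuracy increases at every step. Real LLMs also depart from the Bayesian model (Falck, Wang and Holmes 2024). If an LLM's answer distributions are within total variation $\delta$ of a Bayesian LLM's on all prompts of length at most $k$, coupling the calls bounds its loss against its own zero-shot accuracy by $(M+2)\delta$. Finding conditions that make this bound independent of $M$ remains open.

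## Appendix: Proof of Theorem 5

Let $P$ be the transition matrix on full memories, and put $q_\theta(z)=\omega_\theta(z)/m(\theta)$. Under (14), $\theta\sim\pi^{(k)}$ and, given $\theta$, the entries of $S$ are i.i.d. from $q_\theta$. Expectations in the first two steps refer to this law. Let $S^i$ be $S$ with entry $i$ replaced by a fresh draw from $q_\theta$.

*Step 1: the Dirichlet form.* For functions $f,g$ of the memory, (1) gives

$$
\langle f,Pg\rangle_\mu=\mathbb E\big[(1-m(\theta))f(S)g(S)\big]+\frac1k\sum_{i=1}^k\mathbb E\big[m(\theta)f(S)g(S^i)\big].
$$

Given $\theta$ and the entries other than $i$, the lists $S$ and $S^i$ are i.i.d. The form is therefore symmetric and positive semidefinite. Moreover,

$$
\langle g,(I-P)g\rangle_\mu
=\frac1{2k}\sum_i\mathbb E\big[m(\theta)(g(S)-g(S^i))^2\big]
\ge\frac\alpha k\,\mathbb E\operatorname{Var}(g\mid\theta).
\tag{15}
$$

The last step uses the inequality of Efron and Stein (1981):

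$$
\operatorname{Var}(g\mid\theta)\le\frac12\sum_i\mathbb E\big[(g(S)-g(S^i))^2\mid\theta\big].
$$

*Step 2: the spectral gap.* For a unit vector $v$, the score $v\cdot\nabla\log q_\theta$ is the centered version of $v\cdot\nabla\log p_\theta$ under $q_\theta$. Since $Q(x,y)$ is at most the probability of problem $x$, assumptions 1 and 2 bound its variance by $L/\alpha$.

Let $h(\theta)=\mathbb E[g\mid\theta]$. Differentiating this finite sum gives

$$
v\cdot\nabla h=\operatorname{Cov}\Big(g,\ \sum_{i=1}^k v\cdot\nabla\log q_\theta(z_i)\ \Big|\ \theta\Big).
$$

By Cauchy–Schwarz, $|\nabla h|^2\le(kL/\alpha)\operatorname{Var}(g\mid\theta)$. Assumption 3 then gives

$$
\operatorname{Var}_\mu(g)=\mathbb E\operatorname{Var}(g\mid\theta)+\operatorname{Var}(h)
\le\Big(1+\frac{kLC}{\alpha}\Big)\mathbb E\operatorname{Var}(g\mid\theta).
$$

With (15), the spectral gap is at least $\gamma:=\alpha^2/[k(1+kLC)]$. Since $P$ is positive semidefinite,

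$$
\|P^n(a-r_k)\|_{L^2(\mu)}\le e^{-\gamma n}.
\tag{16}
$$

*Step 3: starting from the empty memory.* Let $T$ be the round in which the memory fills. Put $\Lambda=k\ln(2/\alpha)+\ln(2/\epsilon)$ and $t_0=\lceil2\Lambda/\alpha\rceil$.

Each attempt succeeds with conditional probability at least $\alpha$. If $J$ counts the successes up to time $t_0$, then $\mathbb E\,2^{-J}\le(1-\alpha/2)^{t_0}$. Markov's inequality gives

$$
\Pr(T>t_0)\le2^ke^{-\alpha t_0/2}\le\epsilon/2.
$$

Along any path that first fills the memory with $S$, the admission probabilities multiply to $Q(S)p(S)\le\mu(S)$. Each failure has probability at most $1-\alpha$. Hence

$$
\Pr(T=t,\ S_t=S)\le\binom{t-1}{k-1}(1-\alpha)^{t-k}\mu(S).
$$

These coefficients sum over $t\ge k$ to $\alpha^{-k}$. Since $\mu P=\mu$, it follows that

$$
\Pr(T\le t_0,\ S_{t_0}=S)\le\alpha^{-k}\mu(S).
$$

Combining this with (16), for $M\ge t_0$,

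$$
|\mathrm{Acc}_M-r_k|\le\frac\epsilon2+\alpha^{-k}e^{-\gamma(M-t_0)}.
$$

Finally, $\Lambda>1$ and $\gamma\le\alpha\le1$ give $t_0\le3\Lambda/\gamma$. For $M\ge4\Lambda/\gamma$, the last term is at most $\alpha^{-k}e^{-\Lambda}\le\epsilon/2$. $\Box$
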